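# Dimension Determines the Logarithmic Factors in the Sample Complexity of Stochastic Fixed-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy evaluations of a nonexpansive operator on $\mathbb R^d$ are needed to reach fixed-point residual $\epsilon$. Let $\sigma^2$ bound the total noise variance, let $D$ bound the distance to a fixed point, and put $L=\log(D/\epsilon)$. For fixed $D$ and $\sigma$, the stochastic inertial Krasnosel'skii–Mann (iKM) method of Yang et al. (2026) uses $O(\sigma^2\epsilon^{-2}L^2)$ evaluations, while Foster et al. (2019) proved a lower bound of $\Omega(\sigma^2\epsilon^{-2}L)$. We show that the sample complexity is

$$
\frac{\sigma^2}{\epsilon^2}\,L\,\min\{d,L\},
$$

up to absolute constants when $d\le L/\log^7L$, and up to powers of $\log L$ for every $d$. Hence no method improves on iKM by more than a factor $O(\log\log(D/\epsilon))$ once $d\ge L$. In every fixed dimension a new method saves a full logarithm, although iKM needs both logarithms even on the real line. The lower bound holds for all randomized algorithms, with an unbiased oracle for the gradient of a smooth convex function.

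## 1 Introduction

Let $T:\mathbb R^d\to\mathbb R^d$ be nonexpansive in the Euclidean norm, with a fixed point of norm at most $D$. The operator is accessible only through an oracle whose noise has total variance at most $\sigma^2$. We seek a point $\hat x$ with

$$
\big(\mathbb E\|\hat x-T\hat x\|^2\big)^{1/2}\le\epsilon. \tag{1}
$$

When $T=I-\nabla f$ for a smooth convex $f$, this is the problem of making the gradient small.

For fixed $D$ and $\sigma$, the required number of oracle calls is known up to powers of $L=\log(D/\epsilon)$. The best bounds we know of are the following.

- **One logarithm is necessary.** Foster et al. (2019, Theorem 2) proved the lower bound $\Omega(\sigma^2\epsilon^{-2}L)$ by a reduction from noisy binary search.
- **Two logarithms are sufficient.** Yang et al. (2026, Theorem 1) proved that $K$ steps of stochastic iKM with an unbiased oracle give residual $O(D/K+\sigma\log K/\sqrt K)$ in every Hilbert space. Thus $O(D/\epsilon+\sigma^2\epsilon^{-2}\log^2(\sigma/\epsilon))$ calls suffice.

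Neither bound involves the dimension. This raises the following question:

> *Can the second logarithm be removed, and does the answer depend on the dimension?*

We show that the second logarithm should be read as $\min\{d,L\}$.

### 1.1 Our contributions

- **A lower bound that grows with the dimension.** Every randomized algorithm needs $\Omega(\sigma^2\epsilon^{-2}L\min\{d,L/\log L\})$ calls (Theorem 1). The factor $d$ appears even though $\sigma^2$ already bounds the variance summed over all coordinates.
- **A matching algorithm.** For $\sigma^2\ge D\epsilon$ and $d\le L$, we give a method that uses $O(\sigma^2\epsilon^{-2}(dL+d^2\log^7L))$ calls (Theorem 2). It tolerates a persistent bias of order $\epsilon/(\sqrt d\log^2L)$.
- **A tight example for iKM.** With the schedule of Yang et al., iKM has residual $\Omega(\sigma\log K/\sqrt K)$ on a one-dimensional instance (Proposition 2). The gain in low dimension therefore cannot come from a sharper analysis of that method.

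### 1.2 Related work

**Stochastic fixed-point methods.** Bravo and Cominetti (2024) obtained $O(\epsilon^{-4})$ complexity for the stochastic Krasnosel'skii–Mann iteration. Recursive regularization (Allen-Zhu, 2018; Foster et al., 2019; Chen and Luo, 2024) gives $\epsilon^{-2}$ times three logarithms, and Yang et al. (2026) need only two. Our method shares with these a geometrically shrinking regularization scale. Lemma 2 below is the resolvent inequality that also underlies the potential of Yang et al.

**Lower bounds.** Shehu (2026) records the Hilbert-space complexity up to logarithms. Lee and Kim (2026) extend the bound of Foster et al. to oracles that allow repeated use of a sample, and leave open the logarithmic powers $1\le p<3$. For fresh samples, Theorem 1 excludes every dimension-free bound with $p<2$. Our oracle hides information behind rare events, as in Arjevani et al. (2023). The shifted grids in our instance follow Kolmogorov (1957), and its weights resemble the sequential decoding metric of Fano (1963).

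**Low-dimensional methods.** With exact evaluations, cutting-plane methods apply to fixed-point problems (Sikorski et al., 1993), but a noisy cut can discard the solution. We use volume only in the analysis, and in the space of operator values. The division into wide and narrow directions is familiar from nested convex body chasing (Argue et al., 2019). Our backtracking step adapts the noisy search of Feige et al. (1994).

**Notation.** Logarithms are natural, and $\mathbb B$ is the closed unit ball. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $L$ exceeds a sufficiently large absolute constant. The residual operator $G=I-T$ is monotone and $2$-Lipschitz.

## 2 Sample Complexity in Dimension $d$

### 2.1 Stochastic oracle model

We use the model of Yang et al. with a uniform bound on the bias. Let $\mathcal F_k$ contain all information available before call $k$. At a query $z_k$, the oracle returns $Tz_k+b_k+\xi_k$, where $z_k$ and $b_k$ are $\mathcal F_k$-measurable and

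$$
\|b_k\|\le\delta,\qquad \mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad \mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le\sigma^2 .
$$

No function values are returned. We write $p^\star$ for a fixed point with $\|p^\star\|\le D$.

Let $N_d(\epsilon)$ be the least $K$ such that some randomized algorithm, given $d,D,\sigma,\epsilon$ and making at most $K$ calls, achieves (1) on every instance with $\delta=0$.

### 2.2 The lower bound

**Hard operator.** Set

$$
n=\min\Big\{d,\Big\lfloor\frac{L}{200\log L}\Big\rfloor\Big\},\quad \ell=\Big\lfloor\frac L{14n}\Big\rfloor,\quad w=4^{-\ell},\quad M=w^{-2},\quad \eta=\frac{6\epsilon}{\sqrt n}.
$$

Then $2^\ell\ge L^8$. We use the rescaled coordinates $z_j=M^{3j}x_j/D$ for $1\le j\le n$, and ignore the other $d-n$ coordinates.

Fix a $1$-periodic $C^2$ function $\chi:\mathbb R\to[0,1]$ that vanishes near the integers, equals $1$ at distance at least $1/(2n)$ from them, and satisfies $|\chi'|\le Cn$ and $|\chi''|\le Cn^2$. For $1\le j,a\le n$, define the *key*

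$$
v_{j,a}(z)=\big(j,\ a,\ (\lfloor M^{j-i}z_i+a/n\rfloor)_{i<j}\big).
$$

Give every possible key $v$ a *secret* $\zeta_v\in[0,1]$. The target and the error of coordinate $j$ are

$$
\theta_j(z)=\frac1n\sum_{a=1}^n\zeta_{v_{j,a}(z)}\prod_{i<j}\chi\big(M^{j-i}z_i+a/n\big),\qquad e_j(z)=z_j-\theta_j(z).
$$

For each $i<j$, the factor $\chi$ differs from $1$ for at most one $a$. Hence the product equals $1$ for some $a$. We call $v_{j,a}(z)$, for the least such $a$, the *main key* of $z$ at coordinate $j$.

Let $\phi$ be a $C^2$ function with $0\le\phi''\le2/w$ and $\phi'(e)=\operatorname{sign}e$ for $|e|\ge w$. Define

$$
f(x)=\eta D\sum_{j=1}^nM^{-3j}\Big(\frac{z_j^2}8+\phi(e_j(z))\Big),\qquad T=I-\nabla f .
$$

Differentiation gives

$$
\frac{\partial f}{\partial x_j}=\eta\Big(\frac{z_j}4+\phi'(e_j)+r_j\Big),\qquad r_j=-\sum_{k>j}M^{3(j-k)}\phi'(e_k)\frac{\partial\theta_k}{\partial z_j}. \tag{2}
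$$

**Hard oracle.** Define the following functions of $z$:

$$
c_j=\min\{1,\max\{0,2-|e_j|/w\}\},\qquad W_1=1,\qquad W_{j+1}=\tfrac12(1+7c_j)W_j,
$$

$$
Z=\sum_{j=1}^{n+1}W_j,\qquad \pi_j=\min\Big\{1,\frac Z{nW_j}\Big\}.
$$

Assume $\sigma\ge15\epsilon$ and put $q=216\epsilon^2/\sigma^2$. At each call, the oracle draws fresh independent uniform variables $U_0,\dots,U_n,U_*$ on $[0,1]$. It returns $x-\hat g$, where $\hat g_j=0$ for $j>n$ and otherwise

$$
\hat g_j=\frac{\eta z_j}4+\frac{\eta\,\mathbf 1\{U_0\le q\}}q\left(\frac{\mathbf 1\{U_j\le\pi_j\}}{\pi_j}\,\phi'(e_j)+\frac{\mathbf 1\{U_*\le w\}}w\,r_j\right). \tag{3}
$$

Finally, let $\rho_j(z,z')=\max_{i<j}M^{j-i}|z_i-z_i'|$, with $\rho_1=0$. The next lemma is proved in Appendix B.2.

**Lemma 1 (Properties of the hard instance).** *For every choice of the secrets:*

*(a) If $|e_j|\ge w$, then $|\partial f/\partial x_j|\ge\eta/2$.*

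*(b) We have $0\preceq\nabla^2f\preceq I$. Thus $T$ is nonexpansive, and it has a fixed point of norm at most $D$.*

*(c) The oracle (3) is unbiased and has variance at most $\sigma^2$.*

*(d) If $\rho_j(z,z')\le2L^2$, then $|e_i(z)-e_i(z')|\le w/(20n)$ for all $i<j$, and $W_j(z')\ge W_j(z)/2$.*

**Theorem 1 (Lower bound).** *Let $d\ge1$ and $\sigma\ge15\epsilon$. For every randomized algorithm that makes at most*

$$
c\,\frac{\sigma^2}{\epsilon^2}\,L\,\min\Big\{d,\frac L{\log L}\Big\}
$$

*calls, there is a choice of secrets for which its output has residual greater than $2\epsilon$ with probability at least $1/2$. In particular, (1) fails.*

Appendix B.3 contains the proof. Informally, each coordinate poses a binary search of depth about $L/n$, with a signal of size about $\epsilon/\sqrt n$. Correcting an early coordinate replaces the targets of all later ones, so the searches cannot run in parallel. The weights $W_j$ direct the noise to the coordinates where the algorithm is making progress.

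### 2.3 A matching algorithm

In this subsection $\epsilon\le D$, and $L$ may be any sufficiently large number with $L\ge\max\{d,\log(D/\epsilon)\}$. Set

$$
\tau=\frac\epsilon{\sqrt d},\qquad A=1000,\qquad \gamma=\frac\tau{A^4},\qquad m=\lceil\log L\rceil,\qquad \Delta_k=2\gamma\sum_{1\le i<k}i^{-2}<4\gamma .
$$

**Resolvent estimates.** For a continuous monotone $H$ and a *scale* $t>0$, the equation $p+tHp=x$ has a unique solution $p=J^H_t(x)$ by Minty's theorem (Bauschke and Combettes, 2017). Write $H_t(x)=(x-p)/t=Hp$. We only use operators $H=G-g$ with a known vector $g$, for which $H_t(x)=G_t(x+tg)-g$.

A *level-$k$ estimate* of $H_t(x)$ is a vector that lies within $\gamma/k^2$ of it with conditional probability at least $1-50^{-k}$. When it does, we call it *accurate*. Lemma 3 in Appendix B.1 supplies such estimates.

**The method.** Start from $(x,t)=(0,D/\tau)$ and run at most $27d$ epochs. Each epoch has three phases.

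1. **Descend.** Let $g$ be a level-$m$ estimate of $G_t(x)$, and put $H=G-g$. Create a stack whose only entry is $(x-tg,t/2)$.

2. **Track.** Repeatedly *visit* the top entry $(y,s)$. For $k=1,\dots,m$, a visit computes level-$k$ estimates $\hat u$ of $H_s(y)$ and $\hat h$ of $H_{As}(y)$, and applies two rules.
   - If $\|\hat u\|>\tau+3A\gamma+\Delta_k$, pop the entry and end the visit. Popping the bottom entry has no effect.
   - Otherwise, if $s>1$ and $\|\hat h\|\le\tau-\Delta_k$, push $(y-As\hat h,s/2)$ and end the visit.

   If neither rule applies at any level, tracking *stops* at $(y,s)$. If it stops with $s\le1$, return $y$.

3. **Split.** Repeat the following $m$ times. From the current pair $(y,s)$, compute two points $y^0,y^1$ by steps $z\leftarrow z-s'\hat u$ started at $z=y$, where $\hat u$ is a level-$m$ estimate of $H_{s'}(z)$.
   - For $y^0$, use the step sizes $s'=s,\,s/2,\,\dots,\,s/2^{12m-1}$.
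   - For $y^1$, use the same sizes, preceded by one extra step of size $s$.

   Then draw a fair bit $\iota$ and set $(y,s)\leftarrow(y^\iota,s/2^{12m})$. The final pair is $(x,t)$ for the next epoch.

The method returns $0$ if it exhausts its epochs or the budget (4) below.

**Proposition 1 (One run).** *If $\delta\le\gamma/(10m^2)$, then with probability at least $15/16$ the method returns a point of residual at most $16A\epsilon$ within*

$$
C\Big(\frac D\epsilon+\frac{\sigma^2}{\epsilon^2}\Big)\big(dL+d^2\log^7L\big) \tag{4}
$$

*oracle calls.*

The proof, in Appendix B.4, has two main parts. First, an epoch raises the squared residual by only $O(\tau^2)$, however many scales it crosses. Second, the values of $G$ near $y^0$ and near $y^1$ are almost separated by a hyperplane. So either the random bit reduces the volume of the values still available, or those values already form a flat set in a new direction. This allows only $O(d)$ epochs.

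Combining runs at geometrically decreasing tolerances gives the root-mean-square guarantee (Appendix B.5).

**Theorem 2 (Upper bound).** *Let $L=\log(D/\epsilon)$, $d\le L$, and $\delta\le c\epsilon/(\sqrt d\log^2L)$. Some randomized algorithm achieves (1) with a number of calls bounded by (4).*

**Sample complexity in every dimension.** Suppose $\sqrt{D\epsilon}\le\sigma\le D^2/\epsilon$, which holds for fixed $D,\sigma>0$ and small $\epsilon$. Theorems 1 and 2 give

$$
N_d(\epsilon)=\Theta\Big(\frac{d\,\sigma^2}{\epsilon^2}\log\frac D\epsilon\Big)\qquad\text{for }1\le d\le\frac L{\log^7L},
$$

with absolute constants. For larger $d$, the $O(\sigma^2\epsilon^{-2}L^2)$ bound of Yang et al. matches Theorem 1 within a factor $O(\log^7L)$. For $d\ge L/\log L$, it matches within a factor $O(\log L)$.

## 3 Conclusion

The number of logarithms in the sample complexity depends on the dimension. One is necessary and sufficient in fixed dimension. The cost then grows linearly with $d$, and near $d=\log(D/\epsilon)$ it reaches the iKM bound up to doubly logarithmic factors.

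Our bounds do not determine those remaining factors. Our algorithm also needs $D,\sigma,\epsilon$ as inputs, has large constants, and does not optimize the deterministic term. It would be interesting to attain the low-dimensional rate with a method as simple as iKM.

## Appendix A. Relation to Stochastic iKM

Notation in this appendix follows Yang et al. (2026), and constants may depend on their tuning parameter $a>0$. For horizon $K$, put

$$
\omega_k=\log\big(1+K^{a-(a+1)k/K}\big),\qquad r_k=2\Big(\frac{\omega_{k-1}}{\omega_k}-1\Big),\qquad \mu_k=\frac{4(1+1/a)\omega_0}{K\omega_{k-1}} .
$$

Thus $\mu_{k+1}=(1+r_k/2)\mu_k$. With an unbiased oracle, their iteration is

$$
x_{k+1}-x_k=\nu_k(x_k-x_{k-1})+\lambda_k(\xi_k-Gz_k),\qquad \lambda_k=\frac{3r_k^2}{2(1+r_k)(2+r_k)\mu_k}.
$$

Here $z_k$ is an affine combination of $x_k$ and $x_{k-1}$, and $\nu_k$ is their $u_k\beta_k$. Steps 1 and 2 in the proof of their Lemma 1 show that, for $k\ge2$,

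$$
\frac2{(1+r_k)(2+r_k)}<\nu_k\le\frac1{1+r_k},\qquad r_k=\Theta\Big(\frac{\log K}{K(1+\omega_k)}\Big). \tag{5}
$$

**Proposition 2 (iKM needs two logarithms on the line).** *Fix $a,\sigma>0$. For every sufficiently large $K$, there are a nonexpansive $T:\mathbb R\to\mathbb R$ with $T0=0$ and additive i.i.d. centered noise of variance $\sigma^2$ such that iKM started at $x_0=x_1=0$ satisfies*

$$
\big(\mathbb E|x_K-Tx_K|^2\big)^{1/2}=\Omega\big(\sigma\log K/\sqrt K\big).
$$

*Proof.* Let $Gx$ be the projection of $x$ onto $[-\vartheta,\vartheta]$, so that $T=I-G$ is soft thresholding. Let $\xi_k$ equal each of $\pm\sigma\sqrt K$ with probability $1/(2K)$, and $0$ otherwise. Unrolling the iteration gives

$$
x_K=\sum_{k=1}^{K-1}\Gamma_k(\xi_k-Gz_k),\qquad \Gamma_k=\lambda_k\sum_{j=k}^{K-1}\prod_{i=k+1}^j\nu_i .
$$

Put $r=(\log K)/K$. For $k\ge aK/(a+1)$ we have $\omega_k\le\log2$, so (5) gives $r_k=\Theta(r)$ and $1-\nu_k=\Theta(r)$. Hence $\Gamma_k=O(r/\mu_k)$ and $\sum_{j>k}\Gamma_j=O(1/\mu_k)$. If also $k\le(a+\frac12)K/(a+1)$, then $K-k\ge1/r$ and $\omega_{k-1}\ge\log(1+K^{-1/2})$. Therefore $\Gamma_k=\Omega(r/\mu_k)$ and $\mu_k\le1$.

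With probability $\Omega(1)$, exactly one of $\xi_1,\dots,\xi_{K-1}$ is nonzero, and its index $k$ lies in this window. On that event $z_1=\dots=z_k=0$, so

$$
|x_K|\ge\big(c\,r\sigma\sqrt K-C\vartheta\big)/\mu_k .
$$

Choose $\vartheta=c\,r\sigma\sqrt K/(C+1)$. Then $|x_K|\ge\vartheta$ on this event, and so $|Gx_K|=\vartheta$. ∎

## Appendix B. Proofs of the Main Results

### B.1 Auxiliary lemmas

Both lemmas use standard arguments, which are given in Appendix B.6.

**Lemma 2 (Errors add in squares).** *Let $H$ be continuous and monotone, and let $t>0$. For all $p,p',x$,*

$$
\|Hp'\|^2\le\|Hp\|^2+\|Hp'+(p'-p)/t\|^2, \tag{6}
$$

$$
\|H_t(x)\|^2\le\|Hp\|^2+\|x-p\|^2/t^2. \tag{7}
$$

**Lemma 3 (Resolvent estimation).** *Let $v\in\mathbb R^d$, $t,\alpha>0$, $0<\beta\le1/2$, and $\delta\le\alpha/10$. One can estimate $G_t(v)$ within $\alpha$, with conditional probability at least $1-\beta$, using*

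$$
O\Big(\Big(1+\frac{\|v\|+D}\alpha+\frac{\sigma^2}{\alpha^2}\Big)\log\frac1\beta\Big)
$$

*oracle calls.*

### B.2 Proof of Lemma 1

Each summand of $\theta_j$ vanishes near the points where its key changes. Hence $\theta_j$ is $C^2$. It takes values in $[0,1]$, depends only on $z_1,\dots,z_{j-1}$, and satisfies

$$
|\partial_i\theta_j|\le CnM^{j-i},\qquad |\partial_i\partial_k\theta_j|\le Cn^2M^{2j-i-k}. \tag{8}
$$

We use $n\le L$ and $1/w\ge L^{16}$ throughout.

**Part (a).** By (2) and (8), $|r_j|\le Cn/M^2\le w/n$. If $e_j\ge w$, then $z_j\ge0$ and $z_j/4+\phi'(e_j)\ge1$. If $e_j\le-w$, then $z_j\le1$ and $z_j/4+\phi'(e_j)\le-3/4$. The claim follows from (2).

**Part (b).** For a direction $u$ in the $z$ coordinates, write $\|u\|_*^2=\sum_jM^{-3j}u_j^2$, and let dots denote derivatives along $u$. By (8) and Cauchy–Schwarz,

$$
\sum_jM^{-3j}\big(\dot\theta_j^2+|\ddot\theta_j|\big)\le Cn^3\sum_{i<j}M^{-3j}M^{2(j-i)}u_i^2\le\frac{Cn^3}M\|u\|_*^2\le\frac18\|u\|_*^2 .
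$$

Moreover,

$$
\frac{\ddot f}{\eta D}=\sum_jM^{-3j}\Big(\frac{u_j^2}4+\phi''(e_j)(u_j-\dot\theta_j)^2-\phi'(e_j)\ddot\theta_j\Big).
$$

This quantity therefore lies between $\|u\|_*^2/8$ and $5\|u\|_*^2/w$. In the $x$ coordinates, $f$ is convex and its Hessian has norm at most

$$
\frac{5\eta M^{3n}}{wD}\le30\cdot2^{14n\ell}e^{-L}\le1 .
$$

Since $f$ is strongly convex in the first $n$ coordinates, it has a minimizer supported on them. By part (a), this minimizer has $|z_j|\le2$ for all $j$. Its norm is at most $2D\sum_jM^{-3j}\le D$.

**Part (c).** Unbiasedness follows from (2) and (3). Since $\sum_j1/\pi_j\le\sum_j(1+nW_j/Z)\le2n$, the variance is at most

$$
\frac{2\eta^2}q\sum_{j=1}^n\Big(\frac1{\pi_j}+\frac{r_j^2}w\Big)\le\frac{6n\eta^2}q=\sigma^2 .
$$

**Part (d).** For $i<j$, (8) gives $|e_i(z)-e_i(z')|\le Cn^2M^{i-j}\rho_j(z,z')\le w/(20n)$. Thus $|c_i(z)-c_i(z')|\le1/(20n)$, and $W_j(z)/W_j(z')\le(1+7/(20n))^n\le2$. ∎

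### B.3 Proof of Theorem 1

Draw the secrets independently and uniformly from $[0,1]$. It suffices to prove the failure probability on average over this draw. Put $Q=\lfloor n^2\ell/500\rfloor$, so that $cnL\le Q\le L^2$. Suppose the algorithm makes at most $Q/(10q)$ calls, which is of the order stated in the theorem.

**Step 1: reduction to a game.** Consider a game with at most $Q$ rounds. In round $s$, a player chooses $z^s\in\mathbb R^n$. The round has a *contact* at coordinate $j$ if $|e_j(z^s)|\le3w$. Fresh uniform variables $U_1,\dots,U_n$ are drawn, and the player learns:

- these variables, the set of contacts, and the value $e_j(z^s)$ at each contact;
- the sign of $e_j(z^s)$ at every other coordinate with $U_j\le\pi_j(z^s)$.

This information determines all $c_j$ and $\pi_j$. It therefore determines the response (3) whenever $U_0\le q$ and $U_*>w$.

A player can simulate the algorithm by drawing $U_0$ and $U_*$ privately. A call with $U_0>q$ needs no information about the secrets. Each other call takes one round, and the output is played in a final round. The simulation fails only if at least $Q$ calls have $U_0\le q$, or if one of the first $Q$ such calls has $U_*\le w$. By Markov's inequality and a union bound, this has probability at most $1/10+Qw$.

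**Step 2: excluding lucky discoveries.** Let $v$ be a key of coordinate $j$. A round *uses* $v$ if $v=v_{j,a}(z^s)$ for some $a$. A round that uses $v$ *probes* it if $U_j\le\pi_j(z^s)$, and *touches* it if there is a contact at $j$. Define two events.

- $\mathcal A_v$: the first round that touches $v$ has $v$ as its main key at $j$, and fewer than $\ell$ earlier rounds probed $v$.
- $\mathcal B_v$: at the $\ell$-th probe of $v$, the sum of $\pi_j$ over the rounds that have used $v$ is less than $\ell/5$.

For $\mathcal A_v$, condition on all randomness except $\zeta_v$. Whether $v$ is ever used does not depend on $\zeta_v$. Before the first touch, every round that uses $v$ has $c_j=0$. Hence the transcript depends on $\zeta_v$ only through the signs returned by probes of $v$.

The query that first touches $v$ is thus determined by its round number and by this string of signs. On $\mathcal A_v$ there are at most $Q2^\ell$ possibilities. In each, $\zeta_v$ has coefficient $1/n$ in $\theta_j$, so the contact confines it to an interval of length $6nw$. Therefore

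$$
\Pr(\mathcal A_v)\le6nQ\,2^{-\ell}\,\Pr(v\text{ is used}).
$$

For $\mathcal B_v$, condition on the secrets. Let $N$ be the running number of probes of $v$, and let $P$ be the running sum of $\pi_j$ over rounds that use $v$. Since $1+3\pi\le e^{3\pi}$, the process $4^Ne^{-3P}$ is a nonnegative supermartingale. It equals $1$ until $v$ is first used, and on $\mathcal B_v$ it reaches $(4e^{-3/5})^\ell\ge2^\ell$. The maximal inequality, applied from the first use, gives

$$
\Pr(\mathcal B_v)\le2^{-\ell}\,\Pr(v\text{ is used}).
$$

At most $Qn^2$ keys are used. The union of all these events thus has probability at most $7Q^2n^32^{-\ell}\le7/L$. From now on, assume that none occurs.

**Step 3: the cost of a contact.** We claim that if round $s$ has a contact at $j$, then some set $I$ of earlier rounds satisfies

$$
\sum_{u\in I}\pi_j(z^u)\ge\frac\ell5,\qquad \rho_j(z^u,z^s)\le Q\quad(u\in I). \tag{9}
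$$

Let $v$ be the main key of $z^s$ at $j$. If an earlier round touched $v$, move to that round and repeat with its main key. After at most $Q-1$ moves, we reach a round that is the first to touch its own main key $v'$. Let $I$ consist of the rounds before it that used $v'$.

Since neither $\mathcal A_{v'}$ nor $\mathcal B_{v'}$ occurs, the first inequality in (9) holds. Two points that share a key of coordinate $j$ have $\rho_j\le1$. The triangle inequality then gives the second.

**Step 4: the total weight grows slowly.** Fix a round $s$ and write $z=z^s$. Let $j_1>j_2>\cdots$ be the coordinates with $c_j(z)>0$, so that $|e_{j_k}(z)|<2w$. Put $s_0=s$.

Suppose that round $s_{k-1}$ has a contact at $j_k$ and that $\rho_{j_k}(z^{s_{k-1}},z)\le1$. Both hold for $k=1$. Apply (9) to this contact to obtain $I_k$, and put $s_k=\min I_k$. Every $u\in I_k$ satisfies $\rho_{j_k}(z^u,z)\le2Q$. By Lemma 1(d), round $u$ has a contact at $j_{k+1}$, and $W_{j_k}(z^u)\ge W_{j_k}(z)/2$. Also $\rho_{j_{k+1}}(z^u,z)\le2Q/M\le1$, so the construction continues.

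The sets $I_k$ are disjoint, because $I_{k+1}$ precedes $\min I_k$. Using $Z\ge n\pi_jW_j$, we obtain

$$
\sum_{u<s}Z(z^u)\ge\frac{n\ell}{10}\sum_kW_{j_k}(z)\ge\frac{n\ell}{10}\sum_{j=1}^nc_j(z)W_j(z).
$$

Summing the recursion for $W_j$ gives $Z\le2+7\sum_jc_jW_j$. Hence

$$
Z(z^s)\le2+\frac{70}{n\ell}\sum_{u<s}Z(z^u).
$$

By induction on $s$,

$$
Z(z^s)\le2\Big(1+\frac{70}{n\ell}\Big)^{s-1}\le2e^{0.14n}<2\cdot2^{n/4}. \tag{10}
$$

**Step 5: the residual.** Suppose that at least $n/2$ coordinates of some $z^s$ had $|e_j|\le w$. Then $W_{n+1}\ge4^{n/2}2^{-n/2}$, so $Z\ge1+2^{n/2}\ge2\cdot2^{n/4}$. This contradicts (10).

By Lemma 1(a), every played point therefore has $\|\nabla f\|^2\ge n\eta^2/8>4\epsilon^2$. This includes the output when the simulation succeeds. The excluded events have total probability at most $1/10+Qw+7/L<1/2$. ∎

### B.4 Proof of Proposition 1

We analyze the method without the budget (4), but cut it off after $\lceil100L\rceil$ visits. Step 5 shows that neither limit is likely to be reached. The truncated run makes $O(L+dm^2)$ level-$m$ estimates, each inaccurate with probability at most $L^{-3}$. So the event $\mathcal E$ that all of them are accurate has probability $1-O(1/L)$. The deterministic statements below hold until the first inaccurate level-$m$ estimate.

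**Step 1: the geometry of one epoch.** Consider an epoch that starts at $(x,t)$ and stops tracking at $(y_0,s_0)$. Every push has $\|\hat h\|\le\tau$, and the last level of the stopping visit is accurate. Hence

$$
s_0\le t/2,\qquad \|y_0-(x-tg)\|\le At\tau,\qquad \|H_{s_0}(y_0)\|\le\tau+(3A+5)\gamma. \tag{11}
$$

Suppose the epoch proceeds to splitting. Put $\bar p=J^H_{As_0}(y_0)$ and $h=H\bar p$. The stopping rule gives $\|h\|\ge\tau-5\gamma\ge(1-A^{-3})\tau$.

A splitting step of size $s'$ lands within $s'\gamma/m^2$ of $J^H_{s'}(z)$, and the next scale is at least $s'/2$. By (7), each step raises $\|H_{s'}(z)\|^2$ by at most $4\gamma^2/m^4$. A branch has at most $m(12m+1)\le m^4$ steps. Their sizes, together with the final scale, sum to at most $3.1s_0$. So for every pair $(z,s')$ met in this phase, the point $p=J^H_{s'}(z)$ satisfies

$$
\|Hp\|\le(1+4A^{-3})\tau,\qquad \|z-y_0\|\le4s_0\tau,\qquad \|p-y_0\|\le4s_0\tau. \tag{12}
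$$

Monotonicity between $p$ and $\bar p=y_0-As_0h$ gives $\langle Hp-h,h\rangle\ge-4\tau\|Hp-h\|/A$. Therefore

$$
\|Hp-h\|^2=\|Hp\|^2-\|h\|^2-2\langle Hp-h,h\rangle\le11A^{-3}\tau^2+8\tau\|Hp-h\|/A .
$$

It follows that $\|Hp-h\|\le9\tau/A$. In particular $\|h\|\le1.01\tau$, and every step direction $\hat u$ is within $\tau/100$ of $h$.

For a split at scale $s$, define its *direction* $\nu=(y^0-y^1)/s$. The step sizes on its two branches total less than $5s$, and their sums differ by exactly $s$. Hence $\|\nu-h\|\le\tau/20$.

Define the *increment* of the epoch by $a=G\bar p-G(J^G_t(x))$. Then $\|a-h\|\le\gamma$. Every split of the epoch thus satisfies

$$
\|a\|\le2\tau,\qquad \|\nu\|\le2\tau,\qquad \langle a,\nu\rangle\ge\tau^2/2. \tag{13}
$$

**Step 2: accumulation of the residual.** With the start $(x,t)$ of each epoch we associate a point $p$ such that $\|x-p\|\le2t\tau$. For the first epoch, take $p=p^\star$. If an epoch ends at $(x^+,t^+)$, take $p^+=J^H_{t^+}(x^+)$, which qualifies by (12). By (11) and (12),

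$$
\Big\|Gp^++\frac{p^+-p}t\Big\|\le\|Hp^+\|+\frac{\|p^+-(x-tg)\|}t+\frac{\|x-p\|}t\le2A\tau .
$$

Now (6) gives $\|Gp^+\|^2\le\|Gp\|^2+4A^2\tau^2$. In epoch $i$ we thus have $\|Gp\|\le2A\sqrt{i-1}\,\tau$, and (7) yields

$$
\|g\|\le3A\sqrt i\,\tau. \tag{14}
$$

Suppose tracking returns $y_0$, so that $s_0\le1$. Since $H$ is $2$-Lipschitz, $\|Hy_0\|\le3\|H_{s_0}(y_0)\|\le6\tau$. Therefore

$$
\|Gy_0\|\le3A\sqrt{27d}\,\tau+6\tau\le16A\epsilon .
$$

It remains to bound the number of epochs and the number of calls.

**Step 3: counting wide splits.** Call a pair $(y,s)$ a *checkpoint* if it starts an epoch, stops tracking, or is one of the two possible results of a split. Define the convex body

$$
\mathcal C(y,s)=\operatorname{conv}\big\{Gp:\ \|p-y\|\le4L\tau s,\ \|Gp\|\le L\tau\big\}+L^{-5}\tau\,\mathbb B .
$$

By (14) and $d\le L$, we have $\|g\|+2A\tau\le L\tau$. So the set in braces is nonempty: it contains $Gp^\star$ at the first checkpoint and $G(J^H_s(y))$ at the others. Consequently,

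$$
(L^{-5}\tau)^d\le\frac{\operatorname{vol}\mathcal C(y,s)}{\operatorname{vol}\mathbb B}\le(2L\tau)^d. \tag{15}
$$

Successive checkpoints $(y,s)$ and $(y',s')$ satisfy $s'\le s/2$ and $\|y'-y\|\le L\tau s$. Their balls are therefore nested, and so are their bodies.

Consider a split from a body $\mathcal C$, with direction $\nu$ and possible results $\mathcal C^0,\mathcal C^1\subseteq\mathcal C$. Let $p^0,p^1$ be any points admitted in the definitions of $\mathcal C^0,\mathcal C^1$. Monotonicity and $2^{12m}\ge L^8$ give

$$
\langle Gp^0-Gp^1,\nu\rangle\ge-2L\tau\cdot8L\tau\,2^{-12m}\ge-L^{-5}\tau^2 .
$$

Since $\|\nu\|\le2\tau$, the functional $\langle\cdot,\nu\rangle$ varies by at most $5L^{-5}\tau^2$ on $\mathcal C^0\cap\mathcal C^1$.

Call the split *wide* if this functional varies by at least $10dL^{-5}\tau^2$ on $\mathcal C$, and *narrow* otherwise. A convex body contains the two cones joining a hyperplane section to its extreme points in the normal direction. So every section has $(d-1)$-volume at most $d$ times the body's volume divided by its width in that direction. For a wide split, this gives $\operatorname{vol}(\mathcal C^0\cap\mathcal C^1)\le\frac12\operatorname{vol}\mathcal C$, and hence

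$$
\tfrac12\big(\operatorname{vol}\mathcal C^0+\operatorname{vol}\mathcal C^1\big)\le\tfrac34\operatorname{vol}\mathcal C .
$$

Let $S$ count the wide splits so far. Consider $(4/3)^S$ times the volume of the current body, and set this quantity to zero after any inaccurate level-$m$ estimate. Each bit is drawn after both branches have been computed, so the quantity is a nonnegative supermartingale. By (15) and Markov's inequality, the final count satisfies

$$
\Pr(\mathcal E,\ S>25d\log L)\le(2L^6)^d(3/4)^{25d\log L}\le(2/L)^d .
$$

When $S\le25d\log L$, at most $25d$ epochs have all $m$ splits wide.

**Step 4: counting narrow splits.** Suppose that $2d$ epochs contain a narrow split. List them in order, with increments $a_k$ and with one narrow direction $\nu_k$ each. The matrix $X_{jk}=\langle\nu_j,a_k\rangle/\tau^2$ has size $2d\times2d$ and rank at most $d$. By (13), $|X_{jk}|\le4$ and $X_{kk}\ge1/2$.

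The increment of an epoch is a difference of two values of $G$. By (11) and (14), both lie in the body at the start of that epoch, and hence in all earlier bodies. Narrowness therefore gives $|X_{jk}|\le10dL^{-5}$ for $k>j$.

Let $Y$ be the lower triangular part of $X$, including the diagonal. Then $\|Y\|\le8d$ and $\|Y-X\|\le20d^2L^{-5}$. Since $X$ has rank at most $d$, the $d$ smallest singular values of $Y$ are at most $20d^2L^{-5}$. Thus

$$
4^{-d}\le\det Y\le(8d)^d(20d^2L^{-5})^d\le(160/L^2)^d,
$$

which is false for large $L$. Together with Step 3, this shows that, except with probability $O(1/L)$, fewer than $27d$ epochs reach the splitting phase. The method then does not exhaust its epochs.

**Step 5: counting visits and oracle calls.** Call a visit *clean* if all its estimates are accurate. A visit is unclean with conditional probability at most $2\sum_k50^{-k}<1/10$.

If a clean visit pushes $(y',s/2)$, then (7) gives $\|H_{s/2}(y')\|\le\tau+\gamma+2A\gamma$. On $\mathcal E$, the corresponding norm for a bottom entry is at most $3\gamma$. A clean visit never pops an entry of either kind. So every pop is either unclean or removes an entry pushed by an unclean visit.

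Suppose $F$ visits so far are unclean. Then there have been at most $F$ pops. A push halves the scale and occurs only at a scale above $1$. Hence pushes outnumber pops by at most $\log_2(D/\tau)+1\le2L$. There are at most $27d$ stopping visits. The number of visits is thus at most $2F+29L$. Reaching $\lceil100L\rceil$ visits would require $F\ge35L$, which has probability $O(1/L)$ by the Azuma–Hoeffding inequality.

Epoch $i$ starts at scale at most $2^{1-i}D/\tau$. By (11), (12) and (14), every point passed to Lemma 3 on $\mathcal E$ has norm $O(D)$. A level-$k$ estimate therefore costs $O(k^5V)$ calls, where

$$
V=D/\tau+\sigma^2/\tau^2\le d\,(D/\epsilon+\sigma^2/\epsilon^2).
$$

We have $\Delta_{k+1}-\Delta_k=2\gamma/k^2$. So if neither rule applies at level $k$, and the estimates at levels $k$ and $k+1$ are accurate, then neither rule applies at level $k+1$. A visit therefore pushes or pops at level $k\ge2$ with conditional probability at most $4\cdot50^{1-k}$.

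Give weight $k^6$ to a visit that pushes or pops at level $k$. On $\mathcal E$, its cost is $O(V)$ times its weight. The expected total weight is $O(L)$, so the total is $O(L)$ with probability at least $31/32$. Stopping visits cost $O(dm^6V)$ in all, and descents and splits cost $O(dm^7V)$.

The total is $O(V(L+dm^7))$, which is bounded by (4). The excluded events have probability at most $1/32+O(1/L)\le1/16$. ∎

### B.5 Proof of Theorem 2

Put $\epsilon_i=2^i\epsilon$, and let $i_*$ be the least index with $\epsilon_{i_*}\ge D$. Set $y_{i_*}=0$, so that $\|Gy_{i_*}\|\le2\epsilon_{i_*}$.

For $i=i_*-1,\dots,0$, run the method at tolerance $\epsilon_i$, with the same $L$, to obtain $x_i$. Estimate $Gx_i$ and $Gy_{i+1}$ by averaging $1+\lceil\sigma^2/\epsilon_i^2\rceil$ responses at each point. Let $y_i$ be the point with the smaller estimated norm.

Each average has root-mean-square error at most $\epsilon_i+\delta\le2\epsilon_i$. Proposition 1 holds conditionally on the past. By Minkowski's inequality, $R_i=(\mathbb E\|Gy_i\|^2)^{1/2}$ satisfies

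$$
R_i\le16A\epsilon_i+\tfrac14R_{i+1}+4\epsilon_i .
$$

Backward induction gives $R_0\le(32A+8)\epsilon$. The budgets of the runs form a geometric series, and the comparisons cost $O(L+\sigma^2/\epsilon^2)$ calls. Replacing $\epsilon$ by $\epsilon/(32A+8)$ changes $L$ by an additive constant and proves the theorem. ∎

### B.6 Proofs of the auxiliary lemmas

**Proof of Lemma 2.** Put $u=Hp'-Hp$ and $e=Hp'+(p'-p)/t$. Monotonicity gives $\langle u,Hp'\rangle\le\langle u,e\rangle$. Hence

$$
\|Hp'\|^2-\|Hp\|^2=2\langle u,Hp'\rangle-\|u\|^2\le2\langle u,e\rangle-\|u\|^2\le\|e\|^2 .
$$

This is (6). Taking $p'=J^H_t(x)$ gives (7). ∎

**Proof of Lemma 3.** Let $p=J^G_t(v)$, $R=\|v\|+D$, $k_0=2(1+t)$ and $s_k=2/(k+k_0)$. Start at $z_0=v$, write $\widehat T_k$ for the oracle response at $z_k$, and iterate

$$
z_{k+1}=\big(1-s_k(1+t)\big)z_k+s_kt\,\widehat T_k+s_kv .
$$

With an exact response, this map fixes $p$ and is $(1-s_k)$-Lipschitz. By convexity of the square, $E_k=\mathbb E\|z_k-p\|^2/t^2$ satisfies

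$$
E_{k+1}\le(1-s_k)E_k+s_k\delta^2+s_k^2\sigma^2 .
$$

With $P_k=(k+k_0-1)(k+k_0-2)$, this gives

$$
P_{k+1}(E_{k+1}-\delta^2)\le P_k(E_k-\delta^2)+4\sigma^2 .
$$

Applying (7) with the points $p^\star$ and $v$ yields $\|G_t(v)\|\le R\min\{1/t,2\}$. Since $E_0=\|G_t(v)\|^2$, we get $P_0E_0\le36R^2$. Therefore

$$
E_N\le\delta^2+36R^2/N^2+4\sigma^2/N .
$$

For a suitable $N=O(1+R/\alpha+\sigma^2/\alpha^2)$, this is at most $\alpha^2/36$. Then $(v-z_N)/t$ lies within $\alpha/3$ of $G_t(v)$ with conditional probability at least $3/4$.

We finish with the selection rule of Nemirovski and Yudin (1983). Repeat the procedure $O(\log(1/\beta))$ times. Return an estimate that lies within $2\alpha/3$ of more than half of the estimates, or any estimate if there is none. By the Azuma–Hoeffding inequality, with probability at least $1-\beta$ more than half of the estimates lie within $\alpha/3$ of $G_t(v)$. In that case a qualifying estimate exists, and every qualifying estimate lies within $\alpha$ of $G_t(v)$. ∎
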